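# Limits of Label-Flipping Adversarial Training under Random Label Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

FLORAL (Bal, Cevher and Muehlebach, 2025) defends a support vector machine against label poisoning by repeatedly flipping $k$ labels chosen among the $B$ largest dual multipliers. It has a local convergence theorem and is observed to restore some poisoned labels. We bound how far both results can be improved when each of $n$ labels is poisoned independently with probability $\rho<1/2$ and ties are broken in a fixed order.

First, let $B=k$. On every dataset, the probability that some equilibrium has at least $s$ fewer wrong labels than the input is at most $(\rho/(1-\rho))^s$. Hence at most about half of the flips are corrections, and a one-dimensional example attains one half. The bound holds for any learner whose attacker sees the labels only through the trained model.

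Second, take a fixed Gaussian kernel and i.i.d. data in fixed dimension $d$, with a density and a non-constant Bayes classifier. Let $n^{-1/2}\le C\le n$, let $B\le 3n/4$, and let $k/n$ be below an explicit constant. Once $\rho k$ exceeds a constant times $\log^{d+1}n$, with probability $1-e^{-\Omega(\rho k)}$ FLORAL fails to converge for every initial point and every step size. The exponent is optimal for deterministic clean labels, fixed $\rho$ and $C$, and $B=k=o(n)$.

## 1 Introduction

An adversary who controls some training labels can substantially degrade a classifier (Biggio et al., 2011; Xiao et al., 2012). Bal et al. (2025) answer this threat with adversarial training on the labels themselves. In their method, FLORAL, a simulated attacker flips the labels of influential support vectors, and the support vector machine (SVM) responds with a projected gradient step.

Two findings support the method. The theoretical one concerns convergence to an equilibrium whose $k$-th and $(k+1)$-st largest multipliers differ: locally in their Theorem 3.1, and globally under a further condition in their Appendix A.4. The empirical one is that the simulated attacker undoes 25–35% of the real poisoning. One would like to strengthen and combine the two, and obtain convergence to an equilibrium with cleaner labels.

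We show that both steps meet an obstruction, already when the poisoning is random. The first is that an equilibrium is *reversible*. The final labels determine the model, the model determines the flips, and undoing the flips returns the poisoned labels. Such a procedure can move errors but cannot erase them. The second is that a confidently misfit label is *frustrated*. Left alone, it has a maximal multiplier and attracts the attacker. Once flipped, it has multiplier zero and is released.

**Contributions.** Under independent poisoning and a fixed tie order, we prove the following.

- An exact identity bounds the number of errors that any equilibrium removes (Theorem 1). It applies to every dataset and extends to other learners and scores. For $B=k$, at most $k/2+O(1)$ flips are corrections, with any fixed confidence.
- For Gaussian kernels on continuous data in fixed dimension (Assumption 1), polylogarithmically many poisoned labels destroy all equilibria of the kind analyzed by Bal et al. If $\rho k$ is at least polylogarithmic and $B\le3n/4$, then $\Omega(\rho k)$ multipliers keep moving throughout training, whatever the initialization and step size (Theorem 2).
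- Matching examples show that neither the fraction $1/2$ nor the exponent $\rho k$ can be improved in general (Propositions 1 and 2).

## 2 Problem Statement and Background

Let $x_1,\dots,x_n\in\mathbb R^d$ be inputs and $\kappa$ a kernel whose Gram matrix $K$ is positive definite. The Gaussian kernel is $\kappa(x,x')=e^{-\gamma\|x-x'\|^2}$. For labels $z\in\{\pm1\}^n$, let $\lambda^*(z)$ be the unique solution of the SVM dual

$$\min_\lambda\ \tfrac12\sum_{i,j}\lambda_i\lambda_jz_iz_jK_{ij}-\sum_i\lambda_i\quad\text{subject to}\quad z^{\mathrm T}\lambda=0,\quad 0\le\lambda\le C .$$

A projected gradient step of size $\eta>0$ maps $\lambda$ to $\lambda'$, where

$$\lambda'_i=\mathrm{Clip}_{[0,C]}\big(\lambda_i+\eta(1-z_ig(x_i))\big),\qquad g=f+b,\qquad f=\sum_j\lambda_jz_j\kappa(x_j,\cdot),\tag{1}$$

and $b\in\mathbb R$ is such that $z^{\mathrm T}\lambda'=0$. We call $(\lambda,z,\lambda')$ a *step* with *decision function* $g$. We have $\lambda'=\lambda$ exactly when $\lambda=\lambda^*(z)$.

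**The algorithm.** Write $y^S$ for $y$ with the labels in $S$ flipped. Let $\mathrm{Top}_B(\lambda)$ be the set of the first $B$ indices in order of decreasing $\lambda_i$. Bal et al. leave ties unspecified, and we break them by increasing index.

FLORAL receives labels $y$, integers $1\le k\le B<n$, and $\lambda_0\in[0,C]^n$. In round $t$ it draws a uniform $k$-subset $S_t$ of $\mathrm{Top}_B(\lambda_{t-1})$, sets $z^t=y^{S_t}$, and takes the step $(\lambda_{t-1},z^t,\lambda_t)$. The analysis of Bal et al. treats $B=k$, and their experiments use $B=2k$.

**Equilibria.** We call $z=y^S$, with $|S|=k$, an *equilibrium for $y$* if $S\subseteq\mathrm{Top}_B(\lambda^*(z))$. For $B=k$, equilibria correspond exactly to the fixed points of FLORAL. For $B>k$, the definition only asks that $S$ be a possible response to the model trained on $z$.

An equilibrium is *strict* if $\min_{i\in S}\lambda^*_i(z)>\max_{i\notin S}\lambda_i^*(z)$. This notion does not depend on $B$ or on the tie order. Both convergence results of Bal et al. assume a strict equilibrium.

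**Poisoning.** Let $y^*$ be the clean labels. Each index enters the poisoned set $P$ independently with probability $\rho\in(0,1/2)$, and $y=(y^*)^P$. Put $\theta=\rho/(1-\rho)$, and let $\mathrm{err}(z)$ be the Hamming distance from $z$ to $y^*$. The *gain* of $z=y^S$ is

$$G(z)=\mathrm{err}(y)-\mathrm{err}(z)=2|S\cap P|-k .$$

## 3 The Limits of FLORAL

### 3.1 Sanitization Analysis

The first lemma expresses reversibility. The second shows that equilibria account for every run whose labels settle.

**Lemma 1.** *Every $z\in\{\pm1\}^n$ is an equilibrium for exactly $M=\binom Bk$ label vectors $y$.*

*Proof.* They are the vectors $z^S$, where $S$ ranges over the $k$-subsets of $\mathrm{Top}_B(\lambda^*(z))$. ∎

**Lemma 2.** *Fix a Gaussian kernel and $C>0$. For Lebesgue-almost every $(x_1,\dots,x_n)$, the following holds for all $y$, all $\lambda_0$, $B=k$ and $0<\eta<2/\|K\|_2$. If $z^t=z$ for all large $t$, then $z$ is an equilibrium.*

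*Proof.* See Appendix A.1.

**Theorem 1 (Equilibria do not remove errors).** *For all inputs, clean labels, $C$, $k$ and $B$,*

$$\mathbb E\sum_{z\text{ equilibrium for }y}\theta^{-G(z)}=M,\qquad\text{and hence}\qquad\Pr[\text{some equilibrium has }G(z)\ge s]\le M\theta^s .$$

*In particular, let $B=k$, $p\in(0,1)$ and $\ell=\log(1/p)/\log(1/\theta)$. With probability at least $1-p$:*

1. *every equilibrium has at least $|P|-\ell$ wrong labels;*
2. *every equilibrium restores at most $(k+\ell)/2$ poisoned labels;*
3. *the decision function of every strict equilibrium disagrees in sign with the clean label on at least $|P|-(k+\ell)/2$ training inputs.*

*Proof.* The law of $y$ is $\pi(y)=(1-\rho)^n\theta^{\mathrm{err}(y)}$, so $\pi(y)\theta^{-G(z)}=\pi(z)$. Exchanging the sums and applying Lemma 1 gives

$$\sum_y\pi(y)\sum_{z\text{ equilibrium for }y}\theta^{-G(z)}=\sum_z\pi(z)\,M=M .$$

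Markov's inequality gives the tail bound, and $s=\ell$ gives items 1 and 2. At a strict equilibrium, every $i\notin S$ has $\lambda_i^*<C$, so $y_ig(x_i)\ge1$ by (1). The classifier therefore reproduces every poisoned label outside $S$, which proves item 3. ∎

**Other learners and scores.** The tail bound uses only that $z$ determines a list of at most $M$ possible flip sets. It therefore holds for any learner trained on $z$, including a neural network whose random seed is independent of $P$. It also holds for any selection rule computed from the inputs and that model, such as confidence or influence. To do better at equilibrium, a rule must use information about $y$ that is not contained in $z$.

**Recovery rates.** When $B=k\approx\rho n$ and $\rho$ is fixed, item 2 caps the restored fraction of poisoned labels at $1/2+o(1)$. Up to the additive term $\ell$, each restored label is paid for with a newly corrupted one. Under the hypotheses of Lemma 2, this applies to every run whose labels settle, even if $\lambda_0$ is chosen with knowledge of $P$.

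### 3.2 Convergence Analysis

We next ask whether equilibria exist on typical data.

**Assumption 1.** The pairs $(x_i,y_i^*)$ are i.i.d. from a fixed distribution on $\mathbb R^d\times\{\pm1\}$ whose input marginal $\nu$ has a density. With $m(x)=\mathbb E[y^*\mid x]$, the number

$$a=\min\{\mathbb E\max(m,0),\ \mathbb E\max(-m,0)\}$$

is positive. The kernel is Gaussian with fixed $\gamma$. Constants $\rho_0<1/2$ and $\beta>0$ satisfy $2\beta<(1-2\rho_0)a$, and

$$\rho\le\rho_0,\qquad k\le\beta n,\qquad n^{-1/2}\le C\le n .$$

The condition $a>0$ says that the Bayes classifier is not constant. For balanced classes with deterministic clean labels, $a=1/2$, so any $\beta<(1-2\rho_0)/4$ is allowed.

**Theorem 2 (Non-convergence).** *Under Assumption 1 there is a constant $c$, depending only on the distribution, $\gamma$, $\rho_0$ and $\beta$, such that the following holds for $n\ge2$.*

*(a) If $\rho n\ge c\log^{d+1}n$, then with probability at least $1-e^{-\rho n/c}$ there is no strict equilibrium for any admissible $k$ and $C$.*

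*(b) Fix $k\le B\le3n/4$ with $\rho k\ge c\log^{d+1}n$. With probability at least $1-e^{-\rho k/c}$ over the data, the following holds for all admissible $C$, all $\eta>0$, all $\lambda_0$ and all $t\ge1$:*

$$\#\Big\{i:\ \max\big(|\lambda_{t,i}-\lambda_{t-1,i}|,\ |\lambda_{t+1,i}-\lambda_{t,i}|\big)>\min(\eta,1)\,n^{-c}\Big\}\ \ge\ \frac{\rho k}{c}.$$

*If $B=k$, this inequality holds surely. If $B>k$, it holds with probability at least $1-e^{-\rho k/c}$ over $S_{t+1}$, given the earlier rounds. Consequently, $(\lambda_t)$ almost surely does not converge, and for $B=k$ there is no equilibrium.*

*Proof (sketch).* If few multipliers move, the decision function is at least about $1$ on a set of constant mass, and at most about $-1$ somewhere else. It is also very close to a polynomial of degree $O(\log n)$. By a Remez inequality it cannot remain near $1$, so it exceeds $1$ on a region of constant mass and low VC dimension. That region contains many labels equal to $-1$, and these are frustrated. The complete proof is in Appendix A.2.

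Part (a) says that $O(\log^{d+1}n)$ random flips invalidate the hypothesis of both convergence results of Bal et al. Part (b) says that, in its range of parameters, no weaker hypothesis or smaller constant step size restores convergence.

### 3.3 Related Work

**Label poisoning and relabeling.** The closest work is Bal et al. (2025), whose algorithm and equilibrium notion we study. Bissessur et al. (2026) carry the approach over to graph neural networks. Their algorithm modifies the current labels rather than the given ones, so Theorem 1 does not cover it. Nearest-neighbor relabeling (Paudice et al., 2018) and retraining on predicted labels (Das et al., 2024) overwrite labels. They are many-to-one operations and likewise escape the bound.

**Adversarial training as a game.** For feature perturbations, Pinot et al. (2020) show that a regularized game has no deterministic equilibrium. Balcan et al. (2023) give distributions on which alternating best responses do not converge, although a robust equilibrium exists. Theorem 2 concerns label flips and covers every distribution in Assumption 1. We know of no earlier lower bound on the label errors of FLORAL's equilibria.

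**Techniques.** The principle that erasing errors requires a many-to-one map goes back to Landauer (1961). The change of measure in Theorem 1 is the one behind the fluctuation identities of Jarzynski (1997) and Crooks (1999). Steinwart (2003) used analyticity of the Gaussian kernel to control points on the margin when counting support vectors. We need a finite-sample version that is uniform over the attacker's choices, and obtain it from the inequality of Brudnyi and Ganzburg (1973).

## 4 Matching Examples

The first example shows that the fraction $1/2$ in Theorem 1 is attained by the Gaussian SVM itself.

**Proposition 1.** *Fix $\gamma$ and $\rho$. For even $n$ and $C\ge n+2$, there are inputs on the real line and clean labels with the following property. With probability tending to one, for every even $k$ with $2\le k\le\rho n$, some strict equilibrium restores exactly $k/2$ poisoned labels and has gain zero.*

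*Proof.* See Appendix A.3.

The second shows that $\rho k$ is the right quantity in Theorem 2.

**Proposition 2.** *Under Assumption 1, suppose that $y^*$ is a function of $x$, that $\rho$ and $C$ are fixed, and that $B=k=o(n)$. Then an equilibrium exists with probability at least $(1-\rho-o(1))^k$.*

*Proof.* See Appendix A.4.

In this setting, once $\rho k\ge c\log^{d+1}n$ and $n$ is large, the two bounds combine to give

$$e^{-2\rho k}\ \le\ \Pr[\text{an equilibrium exists}]\ \le\ e^{-\rho k/c}.$$

For constant $k$ the probability stays bounded away from zero. The condition on $\rho k$ in Theorem 2(b) is thus necessary up to its polylogarithmic factor.

**Limitations.** Our bounds concern training labels and iterates, not test accuracy, and they do not contradict the experiments of Bal et al. Theorem 1 does not constrain runs whose labels keep changing. The constant in Theorem 2 depends on the dimension, and the guaranteed movement per coordinate is polynomially small. Part (b) uses the fixed tie order, whereas part (a) and the strict-equilibrium case of Theorem 1 do not.

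## 5 Conclusion

Under random poisoning, the fixed points of FLORAL retain essentially as many label errors as the input. On continuous data in fixed dimension, under the conditions of Theorem 2, they typically do not exist. A theory of net sanitization for this defense must therefore analyze transient or oscillating behavior, or give the attacker access to the original labels. Natural next questions are how many errors the oscillating dynamics can remove, and how much of the factor $\log^{d+1}n$ is needed.

## Appendix A: Theoretical Analysis Proofs

### A.1 Proof of Lemma 2

We may assume that the inputs are distinct. With $z$ fixed and $\eta<2/\|K\|_2$, the update is a Euclidean contraction, so $\lambda_t\to\lambda:=\lambda^*(z)$. If $z$ is constant, then $\lambda_t=\lambda=0$ eventually and the claim follows.

Otherwise $\lambda\ne0$, since a small multiple of $e_i+e_j$ with $z_i\ne z_j$ is feasible and has negative objective. The offsets in (1) are bounded: a sufficiently large $|b|$ would send one class to $0$ and the other to $C$, violating the equality constraint. Pass to a subsequence along which the offsets converge, and let $g=f+b$ be the limiting decision function.

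Put $E=\{i:z_ig(x_i)=1\}$. For $i\notin E$, the argument of the clip in (1) converges to a point outside $[0,C]$. Thus $\lambda_{t,i}=\lambda_i\in\{0,C\}$ for large $t$ in the subsequence.

It suffices to show that every tie $\lambda_i=\lambda_j$ is also a tie in these $\lambda_t$. Strict inequalities persist near the limit, so this gives $\mathrm{Top}_k(\lambda)=\mathrm{Top}_k(\lambda_t)=S_{t+1}$, as required.

Ties outside $E$ have just been handled. Put $w_i=z_i\lambda_i$. A tie involving $E$ is an equation $v^{\mathrm T}w_E=c_0$, where $c_0\in\{0,C\}$ and $v$ is $z_ie_i$ or $z_ie_i-z_je_j$. If $v$ is a multiple of the all-ones vector $\mathbf 1_E$, the constraint $z^{\mathrm T}\lambda_t=0$ forces the same tie in $\lambda_t$. We show that all other ties occur only on a null set of inputs.

Fix one of the finitely many possible choices of $(z,E,w_{E^c},v,c_0)$. The pair $(w_E,b)$ solves

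$$(Kw)_E+b\mathbf 1_E=z_E,\qquad\mathbf 1^{\mathrm T}w=0 .$$

This system is nonsingular for positive definite $K$. Its solution is therefore a rational function of the off-diagonal entries of $K$.

Let $w^0$ be the solution at $K=I$. If $w^0=0$, then $w_{E^c}=0$ and $z_E$ is constant. In that case $w=0$ for every $K$, contradicting $\lambda\neq0$. So $w^0\ne0$.

Let $u$ be $v$ minus its mean over $E$, extended by zero outside $E$. Then $u\ne0$ and $\mathbf 1^{\mathrm T}u=0$. Differentiating the system at $K=I$ in a symmetric direction $A$ with zero diagonal shows that $v^{\mathrm T}w_E$ has derivative $-u^{\mathrm T}Aw^0$.

If this vanished for every $A$, we would have $u_pw^0_q+u_qw^0_p=0$ for all $p\ne q$. Both vectors sum to zero, so summing over $q\ne p$ gives $u_pw_p^0=0$. Then $u(w^0)^{\mathrm T}+w^0u^{\mathrm T}=0$, which is impossible for nonzero vectors.

The tie thus implies a nontrivial polynomial equation in the entries $K_{ij}=e^{-\gamma\|x_i-x_j\|^2}$, $i<j$. Distinct monomials become exponentials of distinct quadratic forms in $(x_1,\dots,x_n)$, as the cross terms show. These exponentials are linearly independent, as one sees by restricting to a ray on which the forms differ. The equation therefore defines the zero set of a nonzero real-analytic function, which is null. ∎

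### A.2 Proof of Theorem 2

We use three published results.

- The reproducing kernel Hilbert space $\mathcal H$ of the Gaussian kernel is uniformly dense in $C_0(\mathbb R^d)$ (Sriperumbudur et al., 2011).
- Let $V\subset\mathbb R^d$ be a convex body, $X\subseteq V$ a set of positive volume, and $q$ a polynomial of degree at most $N$. Then (Brudnyi and Ganzburg, 1973)

$$\sup_V|q|\le\Big(\frac{4d\,\mathrm{vol}\,V}{\mathrm{vol}\,X}\Big)^N\sup_X|q| .\tag{2}$$

- The sets $\{q\ge0\}$ with $\deg q\le N$ have at most $(n+1)^D$ traces on $n$ points, where $D=\binom{N+d}d$. For a class with at most $T$ traces on $j$ points, the frequencies in $j$ i.i.d. samples are uniformly within $\alpha$ of the probabilities, except with probability $8Te^{-j\alpha^2/32}$ (Devroye et al., 1996, Chapters 12–13).

**Constants.** Define $\alpha>0$ by $10\alpha=(1-2\rho_0)a-2\beta$. By approximating the indicators of $\{\pm m>0\}$, choose continuous, compactly supported $\psi_\pm:\mathbb R^d\to[0,1]$ with $\pm\mathbb E[y^*\psi_\pm(x)]\ge a-\alpha$. Let $V$ be a closed ball of radius $R$ about the origin containing both supports.

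Choose $h_\pm\in\mathcal H$ with $\sup|h_\pm-\psi_\pm|\le\alpha$, and put

$$\Lambda=\max(1,\|h_+\|,\|h_-\|),\qquad\varepsilon=\frac{\alpha}{7\Lambda}.$$

Since $\nu$ has a density, there is $r\ge4$ such that every subset of $V$ of relative volume at most $24d/r$ has $\nu$-mass at most $\alpha/2$. Set

$$N=\big\lceil\log_2(n^2e^{\gamma R^2r^2})\big\rceil,\qquad\delta=(2/r)^N .$$

Then $D=O(\log^dn)$ and $n^{-O(1)}\le\delta\le n^{-2}$. Taking $c$ large forces $n$ to be large, so we may assume $\delta\le\varepsilon C$, $\delta\le1/4$ and $Cn\ge4/\varepsilon^2$.

**Polynomial approximation.** For every decision function $g$ there is a polynomial $q$ with

$$\deg q\le N,\qquad\sup_V|g-q|\le\delta .\tag{3}$$

Indeed, the coefficients of $f$ have absolute sum at most $Cn\le n^2$. For $x\in V$, the entire function $\zeta\mapsto f(\zeta x)$ is therefore bounded on $|\zeta|=r$ by $n^2e^{\gamma R^2r^2}\le2^N$. Its $j$-th Taylor coefficient is a homogeneous polynomial of degree $j$ in $x$, bounded by $2^Nr^{-j}$ by Cauchy's estimate. Summing over $j>N$ gives (3).

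**Good events.** Let $\mathcal W$ consist of the sets $\{x\in V:q(x)\ge0,\ q'(x)\ge0\}$, where $q$ and $q'$ are polynomials of degree at most $N$. This class has at most $(n+1)^{2D}$ traces on $n$ points. For a fixed $I\subseteq[n]$, consider the following events.

- **(E1)** $\pm\sum_iy_i\psi_\pm(x_i)\ge(2\beta+8\alpha)n$ for both signs.
- **(E2)** Every $W\in\mathcal W$ containing at least $4\alpha n$ inputs has $\nu(W)\ge3\alpha$.
- **(E3)** Every $W\in\mathcal W$ with $\nu(W)\ge2\alpha$ contains $x_i$ for at least $\alpha\rho|I|/2$ indices $i\in I$ with $y_i=-1$.

The summands in (E1), with their sign, have mean at least $(1-2\rho)(a-\alpha)\ge2\beta+9\alpha$. By Hoeffding's inequality and the uniform bound above, (E1) and (E2) fail with probability $e^{-\Omega(n)}$.

For (E3), generate the poisoning as follows. Independently of the clean data, overwrite each label by $-1$ with probability $\rho$, overwrite it by $+1$ with probability $\rho$, and otherwise keep it. At least $\rho|I|/2$ indices of $I$ are overwritten by $-1$, except with probability $e^{-\rho|I|/8}$. Their inputs are i.i.d. from $\nu$. Hence (E3) fails with probability at most

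$$e^{-\rho|I|/8}+8(n+1)^{2D}e^{-\alpha^2\rho|I|/64}.$$

This is $e^{-\Omega(\rho|I|)}$ once $\rho|I|$ exceeds a large multiple of $\log^{d+1}n$.

**Still indices.** Consider consecutive steps $(\lambda,z,\lambda')$ and $(\lambda',z',\lambda'')$ with decision functions $g=f+b$ and $g'=f'+b'$. Call $i$ *still* if its multiplier changes by at most $\min(\eta,1)\delta$ in each step. By (1), a still index satisfies

$$z_ig(x_i)<1-\delta\ \Rightarrow\ \lambda_i'=C,\qquad\quad z_ig(x_i)>1+\delta\ \Rightarrow\ \lambda_i'=0,\tag{4}$$

because otherwise it would move by more than $\eta\delta$. The same holds for $z',g',\lambda''$.

**Lemma 3.** *Assume (E1) and (E2). Suppose that $z$ and $z'$ each differ from $y$ in at most $\beta n$ places, and that at most $\varepsilon n$ indices are not still. Then there is $W\in\mathcal W$ with $\nu(W)\ge2\alpha$ on which $g>1+\delta$ and $g'>1+\delta$.*

*Proof.* The hypotheses give

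$$\|\lambda-\lambda'\|_1\le\varepsilon nC+n\delta\le2\varepsilon nC,\qquad\pm\sum_iz_i\psi_\pm(x_i)\ge8\alpha n,\tag{5}$$

and likewise for the second step. In particular, $z$ has at least $8\alpha n$ entries of each sign.

*Step 1: the norm is small.* Let $F=\|f\|_{\mathcal H}$, so that $\sup|f|\le F$. Suppose $b>F+2$. Then (4) sends all still indices with $z_i=1$ to $0$, and all those with $z_i=-1$ to $C$. This gives $z^{\mathrm T}\lambda'\le C(2\varepsilon-8\alpha)n<0$, a contradiction. By symmetry $|b|\le F+2$, so $\sup|g|\le2F+2$.

For still indices, (4) gives $\lambda'_iz_ig(x_i)\le2C$. Using $z^{\mathrm T}\lambda'=0$ and (5), we obtain

$$\begin{aligned}F^2=\sum_i\lambda_iz_if(x_i)&\le\sum_i\lambda_i'z_ig(x_i)+2\varepsilon nCF\\&\le2Cn+\varepsilon nC(2F+2)+2\varepsilon nCF\ \le\ 4Cn+4\varepsilon nCF .\end{aligned}$$

Thus $F\le4\varepsilon nC+2\sqrt{Cn}\le5\varepsilon nC$. The same bound holds for $\|f'\|_{\mathcal H}$.

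*Step 2: many points of each class are fit.* We have $\sum_i\lambda_iz_ih_\pm(x_i)=\langle f,h_\pm\rangle$. Replacing $h_\pm$ by $\psi_\pm$ and $\lambda$ by $\lambda'$ gives

$$\Big|\sum_i\lambda_i'z_i\psi_\pm(x_i)\Big|\le(5\varepsilon\Lambda+\alpha+2\varepsilon)Cn\le2\alpha Cn .$$

The same bound holds with $z'$ in place of $z$, by using $f'$. Averaging the two bounds and applying (5) yields

$$\pm\sum_i\Big(1-\frac{\lambda_i'}C\Big)\frac{z_i+z_i'}2\,\psi_\pm(x_i)\ge6\alpha n .$$

Each term has absolute value at most one. The indices that are not still contribute at most $\varepsilon n$. Those with $\lambda'_i\ge C-\delta$ contribute at most $n\delta/C\le\varepsilon n$.

For each sign, there are therefore at least $4\alpha n$ still indices with $x_i\in V$, $z_i=z'_i=\pm1$ and $\lambda'_i<C-\delta$. They also have $\lambda''_i<C$. By (4), they satisfy $\pm g(x_i)\ge1-\delta$ and $\pm g'(x_i)\ge1-\delta$.

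*Step 3: little mass lies on the margin.* Let $q,q'$ approximate $g,g'$ as in (3). By Step 2 with the plus sign and (E2), the set

$$W_0=\{x\in V:q\ge1-2\delta,\ q'\ge1-2\delta\}$$

has mass at least $3\alpha$. By Step 2 with the minus sign, $\sup_V|q-1|\ge2-2\delta\ge1$.

Apply (2) to $q-1$ and $X=\{x\in V:|q-1|\le3\delta\}$. The relative volume of $X$ is at most $4d(3\delta)^{1/N}\le24d/r$, so $\nu(X)\le\alpha/2$. The same holds for $q'$. Hence

$$W=\{x\in V:q\ge1+3\delta,\ q'\ge1+3\delta\}$$

has mass at least $2\alpha$, and $g,g'\ge1+2\delta$ on $W$. ∎

**Proof of part (a).** Assume (E1), (E2), and (E3) for $I=[n]$. These events do not depend on $k$ or $C$.

Let $z=y^S$ be a strict equilibrium and $\lambda=\lambda^*(z)$. Apply Lemma 3 to two copies of the step $(\lambda,z,\lambda)$, in which every index is still. By (E3), some $i$ has $y_i=-1$ and $g(x_i)>1+\delta$. By (4), $\lambda_i=0$ if $i\in S$, and $\lambda_i=C$ if $i\notin S$. Either case contradicts strictness. ∎

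**Proof of part (b).** Assume (E1), (E2), and (E3) for both $I=[B]$ and $I=[n]\setminus[B]$. Both blocks have size at least $B/3\ge k/3$. These events therefore hold together with probability at least $1-e^{-\rho k/c}$ for large $c$. Put $\sigma=\varepsilon\rho/12$.

Fix $t$ and condition on the first $t$ rounds. For $W\in\mathcal W$, define

$$T_W=\{i\in\mathrm{Top}_B(\lambda_t):\ \lambda_{t,i}=C,\ y_i=-1,\ x_i\in W\}.$$

Call $S_{t+1}$ *typical* if $|T_W\cap S_{t+1}|\ge\sigma k/2$ whenever $|T_W|\ge\sigma B$. If $B=k$, it is always typical. In general, $|T_W\cap S_{t+1}|$ is hypergeometric, and Chernoff's bound applies (Hoeffding, 1963). A union bound over traces shows that $S_{t+1}$ is atypical with probability at most

$$(n+1)^{2D}e^{-\sigma k/8}\le e^{-\rho k/c}.$$

Suppose that $S_{t+1}$ is typical and that fewer than $\sigma k/2$ indices fail to be still in rounds $t$ and $t+1$. We derive a contradiction.

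Since $\sigma k/2\le\varepsilon n$, Lemma 3 provides a set $W$. Call $i$ a *witness* if $y_i=-1$ and $x_i\in W$. By (E3), each block contains at least $\alpha\rho B/6\ge2\sigma B$ witnesses. At least $\sigma B$ of them are still.

By (4), after each of the two rounds a still witness has multiplier $0$ if it was flipped in that round, and $C$ otherwise. Since $\delta<C$, its two values coincide. Every still witness is therefore of one of two types:

- type $0$: $\lambda_{t,i}=0$ and $i\in S_{t+1}$;
- type $C$: $\lambda_{t,i}=C$ and $i\notin S_{t+1}$.

We claim that $|T_W|\ge\sigma B$.

*Case 1: all still witnesses in $[B]$ have type $C$.* An index at most $B$ with the maximal value $C$ belongs to $\mathrm{Top}_B(\lambda_t)$, by the tie order. These witnesses therefore lie in $T_W$.

*Case 2: some still witness has type $0$.* It lies in $S_{t+1}\subseteq\mathrm{Top}_B(\lambda_t)$, so $\mathrm{Top}_B(\lambda_t)$ contains every index with a positive multiplier. An index larger than $B$ with value $0$ is never in $\mathrm{Top}_B(\lambda_t)$, so it cannot have type $0$. All still witnesses outside $[B]$ thus have type $C$ and lie in $T_W$.

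This proves the claim. By typicality, at least $\sigma k/2$ members of $T_W$ lie in $S_{t+1}$. They are witnesses of neither type, so none of them is still. This is the desired contradiction.

Thus at least $\sigma k/2=\varepsilon\rho k/24$ indices move by more than $\min(\eta,1)\delta$, which is the stated bound for large $c$. The bound has conditional probability at least $1/2$ for every $t$, so almost surely it holds infinitely often, and $(\lambda_t)$ does not converge. Finally, for $B=k$ an equilibrium $z$ would give a constant run from $\lambda_0=\lambda^*(z)$, so none exists. ∎

### A.3 Proof of Proposition 1

For $j=1,\dots,n/2$, place a pair of inputs at $jL$ and $jL+d_j$, where

$$e^{-\gamma d_j^2}=\tau_j:=\frac{2j}{2j+1}.$$

Choose any clean labels that agree within each pair. As $L\to\infty$, the Gram matrix tends to a positive definite block-diagonal matrix. We first solve the SVM for this limit.

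Call a pair *split* under $z$ if its two labels differ. Let $b$ be the average of the $z_i$, with weight $1/(1+\tau_j)$ on each member of pair $j$. Then $|b|\le1$. For $i$ in pair $j$, set

$$\lambda_i=\begin{cases}2j+1-\dfrac{z_ib}{1+\tau_j}&\text{if the pair is split},\\[2mm]\dfrac{1-z_ib}{1+\tau_j}&\text{otherwise}.\end{cases}$$

Direct substitution gives $z^{\mathrm T}\lambda=0$ and $z_ig(x_i)=1$ for all $i$. Since $1/(1+\tau_j)\le3/5$, the multipliers of a split pair lie within $3/5$ of $2j+1$, and all others lie in $[0,6/5]$. In particular $0\le\lambda\le C$, so $\lambda=\lambda^*(z)$.

Split pairs therefore rank above unsplit pairs, and among themselves in order of $j$, with gaps of at least $4/5$. The minimizer is continuous in the positive definite matrix $K$, and there are finitely many $z$. We can thus fix a finite $L$ for which these strict inequalities hold for every $z$.

The number of pairs split under $y$ is binomial with mean $\rho(1-\rho)n$. With probability tending to one, it exceeds $\rho n/2\ge k/2$. Let $S$ consist of the $k/2$ split pairs with the largest $j$. Flipping both labels of a pair leaves it split, so $y^S$ has the same split pairs as $y$ and is a strict equilibrium. Each pair in $S$ contains exactly one poisoned label, so $|S\cap P|=k/2$. ∎

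### A.4 Proof of Proposition 2

Let $g=f+b$ be an SVM trained on $y$. It minimizes

$$\tfrac12\|f\|_{\mathcal H}^2+C\sum_i\max(0,1-y_ig(x_i)).$$

Let $J$ be the number of poisoned indices with $\lambda_i^*(y)=C$. We first show that $J/n\to\rho$ in probability.

Compare $g$ with a fixed $h\in\mathcal H$ that approximates $y^*$ arbitrarily well in $L^1(\nu)$. This shows that the average hinge loss of $g$ is at most $2\rho+o_P(1)$. Let $\bar g$ be $g$ clipped to $[-1,1]$. Since $1-y_i\bar g(x_i)$ is at most the hinge loss,

$$\frac1n\sum_iy_i\bar g(x_i)\ge1-2\rho-o_P(1).\tag{6}$$

Given the inputs, the variables $\xi_i=y_i-(1-2\rho)y_i^*$ are independent, centered, and bounded by $2$. Fix any ball $V$ about the origin. The proof of (3), with $r=4$, approximates $g$ on $V$ within $n^{-2}$ by a polynomial $q$ of degree $O(\log n)$. Moreover,

$$\mathrm{Clip}_{[-1,1]}(q)=-1+\int_{-1}^1\mathbf 1\{q\ge s\}\,ds .$$

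Hoeffding's inequality and a union bound over the $(n+1)^D$ traces therefore give $\sum_{x_i\in V}\xi_i\bar g(x_i)=o_P(n)$. The inputs outside $V$ contribute at most $2\nu(V^c)n+o_P(n)$ in absolute value. Since $V$ is arbitrary, $\sum_i\xi_i\bar g(x_i)=o_P(n)$.

Together with (6), this yields $\frac1n\sum_iy_i^*\bar g(x_i)\to1$ in probability. So $y_i^*g(x_i)>0$ for all but $o_P(n)$ indices. Each poisoned index among them has $y_ig(x_i)<0$, and hence multiplier $C$. This proves $J/n\to\rho$.

Given the inputs, let $\mathcal Z$ be the set of label vectors $z$ with $z_i\ne y_i^*$ and $\lambda_i^*(z)=C$ for all $i\le k$. By exchangeability and $k=o(n)$,

$$\Pr[y\in\mathcal Z]=\mathbb E\binom Jk\Big/\binom nk\ \ge\ (\rho-o(1))^k .$$

Every $z\in\mathcal Z$ has $\mathrm{Top}_k(\lambda^*(z))=[k]$, so it is an equilibrium for $z^{[k]}$. The map $z\mapsto z^{[k]}$ is injective and removes $k$ errors, so $\pi(z^{[k]})=\theta^{-k}\pi(z)$. An equilibrium therefore exists with probability at least

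$$\theta^{-k}(\rho-o(1))^k=(1-\rho-o(1))^k .\qquad∎$$
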